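# Birkhoff-von-Neumann Switches with Randomly Wired Feedback: Worst-Case Throughput and Schedule Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Birkhoff-von-Neumann (BvN) switch carries the traffic for which it was scheduled at full load, but may be unable to carry other traffic at all. The deflection-compensated BvN switch adds feedback links from outputs to inputs. We study how much arbitrary traffic it can carry when these links are wired once by a uniformly random permutation and routes may depend on the traffic. Let $H$ be the mean row entropy of the $N\times N$ capacity matrix, let $\eta=H/\log N$, and let $N\to\infty$. If all capacities are $o(1/\log N)$, then with high probability the switch carries every admissible traffic matrix at load $(1-o(1))\eta/(3+\eta)$. For each limit of $\eta$ in $(0,1]$, there are such schedules for which no wiring does asymptotically better. If the capacities are only bounded away from one, the worst-case throughput is $\Theta(\eta)$. If, in addition, each input has $N^{o(1)}$ virtual circuits, it is $(1+o(1))\eta$, which is optimal over all wirings. The schedule is otherwise arbitrary and is left unchanged, and the traffic may be chosen with knowledge of the wiring.

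## I. Introduction

An input-queued switch must resolve output contention in every time slot. On-line schedulers such as iSLIP [1] compute a new matching each time, which becomes expensive as the port count and the line rate grow. Path switching [2] and BvN switching [3] move this work off line. They choose a doubly stochastic capacity matrix $C$ from a traffic forecast and cycle through the permutations in its decomposition. Each input/output pair, or virtual circuit (VC), then has a guaranteed capacity. Traffic that departs from the forecast has no guarantee.

Zhang, Ye, Lee, Yan and Hu [4] proposed the deflection-compensated BvN (D-BvN) switch to deal with such traffic. An overflow packet uses a free token of another VC, returns to an input over a feedback link, and tries again. Their fluid approximation predicts no loss once the spare capacity matches the overflow. It assumes a uniform capacity matrix and independent, statistically identical VCs.

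The purpose of BvN scheduling, however, is to serve non-uniform traffic, and forecast errors need not be independent. In this paper, we ask how much *arbitrary* traffic can be deflected over an *arbitrary* schedule. If output $j$ is fed back to input $j$, as in [4], the answer can be zero, since a block-diagonal matrix disconnects the switch. But packets that follow the forecast never use a feedback link. The links can therefore be wired in any order at no cost in guaranteed capacity. We show that a random order gives a throughput governed by the entropy of $C$.

### A. Previous work on load balancing and permuted Markov chains

The load-balanced BvN switch [5] applies the two-phase routing of Valiant and Brebner [6] to a uniform schedule. On a single fabric, it guarantees throughput $1/2$, which is asymptotically optimal [7]. In any network, two-phase routing shows that the worst-case throughput is at least half of the throughput for uniform traffic [8]. Amir et al. [9] found the tradeoff between throughput and latency for oblivious schedules and routes. Wilson et al. [10] replaced the factor of two by one extra hop, with a throughput or latency guarantee that holds with high probability for each demand. The schedules in [5], [7], [9], [10] are designed for load balancing. Here the schedule is dictated by a forecast.

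The idea of composing a doubly stochastic matrix with a permutation comes from the study of Markov chains. Chatterjee and Diaconis [11] used it to accelerate mixing, and Bordenave, Qiu and Zhang [12] bounded the resulting spectral gap. The closest result is due to Ben-Hamou and Peres [13], who proved that the randomly permuted chain mixes in $(1+o(1))\log N/H$ steps. They assume that all positive entries are $N^{-o(1)}$ and bounded away from one, and that $H=o(\log N/\log\log N)$. Together with two-phase routing along random walks [14], this suggests a throughput of $H/(2\log N)$ in that range. It does not reach the schedules that have constant throughput. The entropy of a capacity matrix has also been used to measure the smoothness of scheduling [15].

### B. Our approach in this paper

Write $\eta=H/\log N$. The following statements hold with high probability over the wiring.

- If all capacities are $o(1/\log N)$, the worst-case throughput is at least $(1-o(1))\eta/(3+\eta)$. No larger guarantee is possible at any positive limit of $\eta$, even with the best wiring.
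- If all capacities are at most $N^{-\alpha}$, with fixed $\alpha>1/h$ and integer $h\ge2$, it is at least $1/(h+2)-o(1)$. For $\alpha<1/(h-1)$, this is tight and is within one hop of the best switch with $O(N^\alpha)$ VCs per input.
- If the capacities are only bounded away from one, it is $\Theta(\eta)$. If also each input has $N^{o(1)}$ VCs, it is $(1+o(1))\eta$. The factor of two of two-phase routing is then absent.

The main difficulty is that there are as many permutation demands as wirings, so a direct union bound fails. We observe that, after one hop at each end, every demand is nearly a mixture of demands from a fixed family of size $e^{o(N)}$. For each member, a flow program is concentrated strongly enough for a union bound. A stopping rule then chooses route lengths so that all VCs are loaded in proportion to their capacities.

Our routes use destinations and traffic rates. We make no claim for the destination-blind rule of [4], and we prove only boundedness for delays and buffers.

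Section II defines the model. Section III constructs the flows, and Section IV proves the throughput bounds. Section V concludes. Three probabilistic lemmas are proved in the appendices.

## II. Preliminaries and Overview

A VC is also called an *edge*. Logarithms are natural unless a base is shown. We use the following notation:

- $C=[c_{uv}]$: the doubly stochastic capacity matrix, with largest entry $c_{\max}$.
- $H=\frac1N\sum_{u,v}c_{uv}\log(1/c_{uv})$ and $\eta=H/\log N\in[0,1]$.
- $\pi$: the wiring, which feeds output $v$ back to input $\pi(v)$ at the line rate.
- $P$: the doubly stochastic matrix with $P(u,\pi(v))=c_{uv}$.
- $|M|$: the sum of the entries of a matrix $M$.

When using $P$, we regard output $v$ and input $\pi(v)$ as one *node*.

A *route* from input $i$ to output $k$ is a sequence of edges $(u_1,v_1),\dots,(u_t,v_t)$ with $t\ge1$, $u_1=i$, $v_t=k$ and $u_{j+1}=\pi(v_j)$. A nonnegative demand $\Lambda=[\lambda_{ik}]$ is *admissible* if its row and column sums are at most one. It is *routed with speedup $L$* if it is carried by fractional flows on routes, with load at most $Lc_e$ on each edge $e$.

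Let $s$ be the least speedup that suffices for every admissible demand. The *worst-case throughput* is $\theta=1/s$. By Birkhoff's theorem, it is enough to route permutation demands. By linear programming duality, the least speedup for $\Lambda$ is

$$\sup_{z\ge0}\ \frac{\sum_{i,k}\lambda_{ik}d_z(i,k)}{\sum_e c_ez(e)},\tag{1}$$

where $d_z(i,k)$ is the length of a shortest route under the edge lengths $z$.

Asymptotic statements concern an arbitrary deterministic sequence of matrices $C$, with $N\to\infty$. Unless stated otherwise, $\pi$ is uniformly random, and "w.h.p." means with probability tending to one. We call the sequence *fine* if $c_{\max}=o(1/\log N)$.

The number $\theta$ has a direct meaning for packets. Fix a switch whose schedule gives each edge $c_et+O(1)$ tokens in any $t$ slots. Suppose that the arrivals are divided into two classes:

- *Conforming packets* number at most $\rho c_et+O(1)$ per edge in any $t$ slots, where $\rho<1$. They are served directly and with priority.
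- *Overflow packets* number at most $\Delta t+O(1)$ per input and per output in any $t$ slots, and are otherwise arbitrary. They wait in throttle buffers, from which they may be served in any order.

**Proposition 1.** *If $\Delta<(1-\rho)\theta$, all overflow can be delivered over free tokens with bounded delay. If $\Delta>(1-\rho)\theta$, this is impossible for some arrivals.*

*Proof.* The conforming backlog is bounded, so each edge has at least $(1-\rho)c_et-O(1)$ free tokens in any $t$ slots. Choose $m$ with $\Delta(m+N)<(1-\rho)\theta m$, and use epochs of $m+N$ intervals of length $T$.

Route the overflow of one epoch with optimal speedup on routes of at most $N$ hops. Divide each route's flow by $m$ and round up. This gives $m$ identical batches, each with load at most $\Delta(m+N)Tc_e/(\theta m)+O(1)$ on $e$. In the next epoch, batch $j$ makes hop $t$ in interval $j+t-1$. The load in any interval is at most that of one batch, so it fits when $T$ is large.

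Conversely, offer conforming traffic at rates $\rho C$ and overflow at rates $\Delta\Lambda$, with $\Lambda$ a worst demand. If all of it is delivered with bounded delay, time averaging routes $\Delta\Lambda$ with speedup $1-\rho$. ∎

Thus $\theta$ converts unreserved capacity into tolerance of arbitrary overflow. The service of conforming packets is unchanged.

## III. Fluid-Flow Analysis of Randomly Wired Switches

Subsections A to C route almost all of every demand in a switch with $n$ ports and a uniform wiring. Subsection D routes the residue. We write $n$ because the construction will also be applied to a contracted switch.

### A. Rings closed by the feedback links

Fix $\ell\ge3$, $a>0$ and a sequence $\epsilon_n\to0$. Let $M_1,\dots,M_\ell$ be doubly substochastic $n\times n$ matrices, with indices taken modulo $\ell$. Assume that the entries of $M_t$ are at most $\mu_t$, where

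$$\mu_t\le\epsilon_n\quad\text{and}\quad\prod_{j\ne t}\mu_j\le n^{-1-a}\quad\text{for every }t.\tag{2}$$

Let $R_t(u)$ and $K_t(v)$ be the row and column sums of $M_t$, and let $p_t=|M_t|/n$.

A *ring* is a sequence of pairs $e_t=(u_t,v_t)$, $1\le t\le\ell$, with distinct inputs and distinct outputs. It is *closed* if $\pi(v_t)=u_{t+1}$ for all $t$. A *packing* gives nonnegative weights to closed rings so that those with $e_t=e$ have total weight at most $M_t(e)x_t(e)$, where

$$x_t(u,v)=K_{t-1}(\pi^{-1}u)\,R_{t+1}(\pi v)\prod_{j\ne t-1,t,t+1}p_j.\tag{3}$$

Let $\Phi$ be the largest total weight of a packing.

**Lemma 1.** *For fixed $\delta>0$ and all large $n$, uniformly in matrices satisfying (2),*

$$\Pr\{\Phi<np_1\cdots p_\ell-\delta n\}\le e^{-\delta^2n/(32\ell^2)}.$$

The proof is in Appendix A. One pair of the ring will represent the last hop, the demand and the first hop together. The next lemma treats all demands at once. Its sampling step is a form of Maurey's empirical method [16].

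**Lemma 2.** *Suppose that $\epsilon_n=o(1/\log n)$. Let $F$ and $G$ be doubly substochastic, with entries at most $\mu_1$ and $\epsilon_n$ respectively. For a permutation demand $\sigma$, put*

$$B_\sigma(u,v)=\sum_iG(u,\sigma i)F(i,v).$$

*Then w.h.p., simultaneously for all $\sigma$, the choice $M_1=B_\sigma$ gives $\Phi\ge np_1\cdots p_\ell-o(n)$.*

*Proof.* Let $m=\lceil n\sqrt{\epsilon_n/\log n}\rceil$, so that $m\log n=o(n)$ and $n\epsilon_n/m\to0$. For any list of $m$ input/output pairs $(i_j,k_j)$, define

$$g(u)=\frac nm\sum_jG(u,k_j),\qquad f(v)=\frac nm\sum_jF(i_j,v),$$

$$B(u,v)=\frac nm\sum_jG(u,k_j)F(i_j,v),\qquad \tilde B(u,v)=\frac{B(u,v)}{\max(1,g(u))\max(1,f(v))}.$$

The matrix $\tilde B$ is doubly substochastic, and its entries are at most $\mu_1$. There are $n^{2m}=e^{o(n)}$ lists. Hence, w.h.p., the bound of Lemma 1 holds for every choice $M_1=\tilde B$. Fix such a wiring.

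Given $\sigma$, draw the $i_j$ independently and uniformly, and set $k_j=\sigma i_j$. Then $E\tilde B\le EB=B_\sigma$. Each $f(v)$ and $g(u)$ has mean at most one and variance at most $n\epsilon_n/m$. Therefore

$$E|B-\tilde B|\le\sum_uE(g(u)-1)^++\sum_vE(f(v)-1)^+=o(n).$$

Every bound $M_t(e)x_t(e)$ is linear and nondecreasing in $M_1$. The average of the optimal packings for $\tilde B$ is therefore a packing for $B_\sigma$. Its weight falls short of $np_1\cdots p_\ell$ by at most $\delta n+o(n)$, and $\delta$ is arbitrary. ∎

### B. Ideal routes and their realization

Let $A$ be a doubly stochastic $n\times n$ capacity matrix. Fix an integer $r$. A *labeling* assigns to each edge a number $y(e)\in\{0,1/r,\dots,1\}$ such that $A(e)\le n^{-y(e)}$.

Let $e_t=(u_t,v_t)$ be independent edges with law $A/n$, and put $y_t=y(e_t)$ and $\bar y=Ey_1$. Let $\tau$ be a stopping time for $y_1,y_2,\dots$, possibly using independent randomization. We call it *valid* if

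- **(V1)** $y_1+\dots+y_\tau-\max_{1\le t\le\tau}y_t>1$;
- **(V2)** the pair $(e_{\tau-1},e_\tau)$ is independent of $e_1$.

Note that (V1) forces $\tau\ge3$.

**Lemma 3.** *Fix $r$, $L$, $\delta>0$ and $\epsilon_n=o(1/\log n)$. Suppose that a valid rule has $1+E\tau\le L$, and let $\beta=\Pr\{A(e_1)>\epsilon_n\}$. Then w.h.p., uniformly in $A$ and the rule, every admissible demand can be routed with speedup $L$, apart from a residue of total at most $(L\beta+\delta)n$.*

*Proof.* By convexity, consider a permutation demand $\sigma$.

*Step 1: an ideal route.* Ignore the wiring for now. Draw $e_0,e_1,e_2,\dots$, put $i=u_1$, and replace $e_{\tau+1}$ by $(u,\sigma i)$, where $u$ is freshly drawn from column $\sigma i$ of $A$. The ideal route is $e_1,\dots,e_{\tau+1}$. The edges $e_0$ and $e_{\tau+2}$ are dummies. Define

$$\Gamma(v',e,u')=n^3\,E\,\#\{1\le t\le\tau+1:\ v_{t-1}=v',\ e_t=e,\ u_{t+1}=u'\}.$$

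We claim that

$$\Gamma(v',e,u')=(1+E\tau)A(e)\quad\text{for all }v',u'.\tag{4}$$

Before the replacement, the event $\{t\le\tau+1\}$ is independent of $(e_{t-1},e_t,e_{t+1})$, and summing over $t$ gives (4). The replacement affects only the triples centered at $\tau$ and $\tau+1$. The new edge has law $A/n$, and by (V2) it is independent of $(e_{\tau-1},e_\tau)$. Both triples keep their laws, which proves (4).

*Step 2: realizing one word.* Let $w=(y_1,\dots,y_\ell)$ be a word of length $\ell\le2L/\delta$. Let $\alpha_w$ be the probability that the rule stops at time $\ell$ given these labels, and assume $\alpha_w>0$.

Let $G$ be the part of $A$ on the *light* edges, those with $A(e)\le\epsilon_n$. Let $A_t$ be the part of $G$ with label $y_t$. Let $\mathcal E_w$ be the event that the rule stops with word $w$ and all $\ell+1$ edges of the route are light.

Take $F=A_1$, $M_1=B_\sigma$, and $M_t=A_t$ for $t\ge2$. By (V1), condition (2) holds with $\mu_t=\min(\epsilon_n,n^{-y_t})$ and $a=1/r$. On $\mathcal E_w$, the law of

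$$\big((u_{\ell+1},v_1),e_2,\dots,e_\ell\big)$$

is $\alpha_w$ times the product of the measures $M_t/n$.

Multiply the packing of Lemma 2 by $\alpha_w$. Its weight is then at least $n\Pr(\mathcal E_w)-o(n)$. Turn each ring into routes by replacing its first pair $(u,v)$ with a first hop $(i,v)$ and a last hop $(u,\sigma i)$. Share the weight among the $i$ in proportion to $G(u,\sigma i)A_1(i,v)$.

Let $\Gamma_{w,t}$ be the contribution of hop $t$ and the event $\mathcal E_w$ to $\Gamma$. For $2\le t\le\ell$, the packing constraint says exactly that

$$\text{the load of hop }t\text{ on }e=(u,v)\text{ is at most }\Gamma_{w,t}(\pi^{-1}u,e,\pi v).\tag{5}$$

The flow with first hop $(i,v)$ and last hop $(u,\sigma i)$ is at most

$$\alpha_w\,A_1(i,v)R_2(\pi v)\cdot G(u,\sigma i)K_\ell(\pi^{-1}u)\cdot p_3\cdots p_{\ell-1}.\tag{6}$$

The sums $\sum_vA_1(i,v)R_2(\pi v)$ and $\sum_uG(u,k)K_\ell(\pi^{-1}u)$ do not involve $\sigma$. Their means are $p_2\sum_vA_1(i,v)$ and $p_\ell\sum_uG(u,k)$. Their variances are at most $\epsilon_n$, because the summands are nonpositively correlated. So w.h.p. their absolute deviations, added over all $i$ and $k$, are $o(n)$.

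Now sum (6) over $u$, over $v$, or over both. Up to a total excess of $o(n)$, this shows that (5) also holds for $t=1$ and $t=\ell+1$, and that source $i$ sends at most $\Pr(\mathcal E_w\mid u_1=i)$.

*Step 3: adding the words.* The number of words is bounded. By (4), their combined flow has load at most $LA(e)$ on each edge and sends at most one unit per source, up to a total excess of $o(n)$. Delete $o(n)$ flow to remove the excess.

The expected number of non-light edges on the ideal route is at most $L\beta$, by (4). Also $\Pr\{\tau>2L/\delta\}\le\delta/2$. The remaining flow thus has value at least $(1-L\beta-\delta/2-o(1))n$. ∎

### C. Choice of the stopping rule

**Lemma 4.** *Suppose that $\bar y>0$.*

*(a) There is a valid rule with $E\tau\le3/\bar y$.*

*(b) If all labels are at most $b$, there is one with $E\tau\le1+(1+2b)/\bar y$.*

*(c) If all labels exceed $1/h$, then $\tau=h+1$ is valid.*

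*Proof.* For a sequence of labels, let $S_t$ be the sum of the first $t$, and let $S_t^-$ be this sum minus its largest term. Both are nondecreasing in $t$.

(a) Draw $\xi$ uniformly from $\{1/r,\dots,1\}$. The first phase starts at $e_1$ and ends when $S_t\ge\xi$. The second phase restarts the sums, and ends when $S_t>1$ and $S_t^->1-\xi$.

Deleting one label from either phase leaves a total above one, which gives (V1). The second phase has at least two edges and is independent of $e_1$, which gives (V2).

Let $\tau_1$ and $\tau_2$ be the lengths of the phases. We use the inequality $yx\le\min(y,x)$ for $x,y\in[0,1]$. Averaging over $\xi$ and telescoping,

$$\bar y\,E\tau_1=E\sum_{t\ge0}y_{t+1}(1-S_t)^+\le1.$$

In the second phase, let $t_0$ be the first time with $S_t>1$, and put $x_t=(1-S_t^-)^+$. In the same way,

$$\bar y\,E\tau_2=E\Big[S_{t_0}+\sum_{t\ge t_0}y_{t+1}x_t\Big].$$

For $t\ge t_0$, the largest label so far is at least $x_t$. Hence $x_t-x_{t+1}=\min(y_{t+1},x_t)$, and the sum is at most $x_{t_0}$. Finally, $S_{t_0}+x_{t_0}$ equals either $S_{t_0}$ or one plus the largest label, so it is at most two. Thus $\bar y\,E\tau\le3$.

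(b) Skip $e_1$ and stop when the subsequent labels have $S_t^->1$. Their sum is then at most $1+2b$, and Wald's identity applies.

Part (c) is immediate. ∎

### D. Contraction and repair of the residue

The residue is small in total, but it may contain all the traffic of some ports. We spread it out by expansion. The following lemma, proved in Appendix B, is related to the expansion result of [11]. It needs no lower bound on the positive entries.

**Lemma 5.** *For each $\gamma\in(0,1)$ there is $\phi>0$ such that, if $c_{\max}\le1-\gamma$, then w.h.p. every set $S$ of nodes satisfies*

$$\sum_{u\in S,\,u'\notin S}P(u,u')\ge\phi\min(|S|,N-|S|).\tag{7}$$

When $\eta$ is small, routes are long. We shorten them by passing to an induced chain, as in Kac's recurrence theorem [17]. Let $q=N/n=O(\log N)$. Choose a uniform set $U$ of $n$ inputs, independently of $\pi$, and let $V=\pi^{-1}U$.

An *excursion* is a route that starts in $U$ and ends at its first output in $V$. Its weight is the product of its capacities. The *contracted matrix* $A(u,v)$ is the total weight of the excursions from $u$ to $v$. For $q=1$, it is $C$.

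Let $Y=\log_N(1/c_e)$, with $e$ drawn from $C/N$, so that $EY=\eta$. Let $Z$ be a sum of independent copies of $Y$, whose number is independent and geometric on $\{1,2,\dots\}$ with mean $q$. Let $Y_A=\min(1,\log_n(1/A(e)))$, with $e$ drawn from $A/n$.

**Lemma 6.** *(a) The matrix $A$ is doubly stochastic. Given $U$, $V$ and the links from outputs outside $V$, which determine $A$, the remaining links are a uniform wiring for $A$. A routing in this contracted switch gives a routing in the original switch with the same speedup.*

*(b) For every fixed nondecreasing Lipschitz function $f$ on $[0,1]$, w.h.p. $E[f(Y_A)\mid A]\ge Ef(\min(1,Z))-o(1)$.*

*(c) W.h.p., the entries of $A$ above $c_{\max}+N^{-1/2}$ sum to $o(n)$.*

The proof is in Appendix C.

**Lemma 7.** *Assume (7). If every admissible demand of the contracted switch can be routed with speedup $L$, apart from a residue of at most $\delta n$ with $\delta<1$, then*

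$$s\le\frac{q(L+4/\phi)}{1-\delta}.$$

*Proof.* Let $x$ and $x'$ be vectors on the nodes, with equal sums and entries in $[0,q]$. Then $x(S)-x'(S)\le q\min(|S|,N-|S|)$ for every $S$. By (7) and the max-flow min-cut theorem, $x$ can be transported to $x'$ with speedup $q/\phi$. Apply this at the sources and at the destinations, and concatenate paths. At a cost of $2q/\phi$, a demand whose margins are at most $q$ is replaced by some demand with any prescribed margins that are at most $q$ and have the same total.

Take a permutation demand, and move its margins to the value $q$ on $U$ and $V$. By Lemma 6(a), all but $\delta N$ of the new demand can be routed with speedup $qL$. Move the margins of the residue to uniform vectors, whose entries are at most $\delta$. It can then be routed with speedup $\delta s$.

Hence $s\le qL+4q/\phi+\delta s$. Since (7) implies strong connectivity, $s$ is finite, and the claim follows. ∎

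For fine matrices, the additive term can be removed. We use the following inequality [18, Cor. 10.3]. If Hermitian $d\times d$ matrices $X_{jk}$, $1\le j,k\le N$, sum to zero and have norm at most $R$, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_jX_{j\pi(j)}\Big)\ge t\Big\}\le d\exp\Big(\frac{-t^2}{12\nu+4\sqrt2Rt}\Big),\qquad\nu=\frac1N\Big\|\sum_{j,k}X_{jk}^2\Big\|.$$

Let $J$ have all entries $1/N$, and let $C_0=C-J$. Take $X_{vu}$ to be the Hermitian dilation of the product of column $v$ and row $u$ of $C_0$. These rows and columns have squared norm at most $c_{\max}$, and $\|C_0\|\le1$. So both $R$ and $\nu$ can be bounded by $c_{\max}$. If $\Pi$ is the matrix of $\pi$, then $P^2-J=C_0\Pi C_0\Pi$. Thus, for fine matrices,

$$\|P^2-J\|=o(1)\quad\text{w.h.p.}\tag{8}$$

**Lemma 8.** *Let $C$ be fine and let $L\ge4$ be fixed. Suppose that for each $\delta>0$, w.h.p. every admissible demand can be routed with speedup $L$ apart from a residue of at most $\delta N$. Then w.h.p. $s\le L+o(1)$.*

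*Proof.* Lemma 7 with $q=1$ gives $s\le K$ w.h.p., for a constant $K$. Fix $\varepsilon\in(0,1/2)$ and take $\delta=\varepsilon^{2+\lceil1/\varepsilon\rceil}$. Fix a wiring for which $s\le K$, the hypothesis holds, and $\|P^2-J\|^2\le\varepsilon^3$.

Consider an admissible $\Lambda$ and lengths $z$ with $\sum c_ez(e)=N$. By (1), it suffices to prove $\sum\lambda_{ik}d_z(i,k)\le(L+O(\varepsilon))N$.

For some $M=\varepsilon^{-j}$ with $2\le j\le1+\lceil1/\varepsilon\rceil$, the edges with $M<z(e)\le M/\varepsilon$ contribute at most $\varepsilon N$ to $\sum c_ez(e)$. Let $Z_0$ and $Z_1$ be the contributions of the edges with $z\le M$ and with $z>M$. Then $Z_0+Z_1=N$.

From the partial routing, delete all routes that use an edge with $z>M/\varepsilon$. These edges have total capacity at most $\varepsilon N/M$. The retained flow has total length at most $L(Z_0+\varepsilon N)$. The unserved demand has total $\omega N$, where $\omega\le(L+1)\varepsilon/M$. Let $x_i\le1$ be its row sums.

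Let $g(i)$ be the mean distance from node $i$ to a uniform node, and let $g'(k)$ be the mean distance from a uniform node to $k$. Then $d_z(i,k)\le g(i)+g'(k)$. Applying (1) to the uniform demand gives $\sum_ig(i)\le KN$.

Let $b(i)$ be the expected length of a two-step $P$-walk from $i$, and put $f=P^2\sqrt g$. By Markov's inequality, this walk ends at a node with $g\le f(i)^2/\varepsilon^2$ with probability at least $1-\varepsilon$. Choosing the shortest such walk gives

$$g(i)\le\frac{b(i)}{1-\varepsilon}+\frac{f(i)^2}{\varepsilon^2}.$$

Write $f=J\sqrt g+(P^2-J)\sqrt g$. The entries of the first term are at most $\sqrt K$, so

$$\sum_ix_if(i)^2\le2K\omega N+2K\varepsilon^3N=O(\varepsilon^3N).$$

Two-step walks started from $x$ put load at most $2c_e$ on each edge, and their total load is $2\omega N$. Therefore

$$\sum_ix_ib(i)\le2Z_1+2\omega NM=2Z_1+O(\varepsilon N).$$

The same argument with reversed walks bounds the terms $g'(k)$. The total is at most $LZ_0+4Z_1+O(\varepsilon N)\le(L+O(\varepsilon))N$. ∎

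## IV. Worst-Case Throughput

### A. Limits that hold for every wiring

**Theorem 1.** *The following bounds hold uniformly over all wirings.*

*(a) If $H$ is bounded away from zero, then $\theta\le(1+o(1))\eta$.*

*(b) For each $\eta_0\in(0,1]$, there are fine matrices with $\eta\to\eta_0$ and $\theta\le\eta_0/(3+\eta_0)+o(1)$.*

*(c) Fix an integer $h\ge2$, and let $d^{h-1}=o(N)$. If each row of $C$ has at most $d$ positive entries, then $\theta\le1/(h+1)+o(1)$. If $C$ is block diagonal with uniform $d\times d$ blocks, then $\theta\le1/(h+2)+o(1)$.*

*Proof.* (a) This is the argument behind Kraft's inequality. Take $z(e)=\log(1/c_e)+\eta$. For each $i$, summing over routes gives

$$\sum_ke^{-d_z(i,k)}\le\sum_{t\ge1}e^{-\eta t}\le1/\eta.$$

By Jensen's inequality, the mean of $d_z(i,k)$ over $k$ is at least $\log(N\eta)$. Applying (1) to the uniform demand gives $\theta\le(H+\eta)/\log(N\eta)=(1+o(1))\eta$.

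Parts (b) and (c) share an argument. Fix the wiring and a class of routes, and charge each route in the class to one of its edges. Draw a random demand. Call an edge *usable* if some route charged to it joins a pair with positive demand. If each edge is usable with probability $o(1)$, then for some demand the usable edges have total capacity $o(N)$. The class can then carry only $o(N)$ flow.

(b) Let $g=\lceil e^{\sqrt{\log N}}\rceil$ and $d=\lfloor\eta_0N/g\rfloor-1$. Let $C$ have $g$ *large* uniform diagonal blocks of size $d$, covering $N_1=gd$ ports. Divide the other $N_2$ ports into *small* uniform blocks, with sizes between $\log^2N$ and $3\log^2N$. Then $C$ is fine and $\eta\to\eta_0$.

Match the large blocks by a random permutation, with uniform full-load traffic between matched blocks. Match the small ports by another random permutation. Fix $L$. Routes with more than $L$ hops carry at most $N/L$ in total, so consider only shorter routes. A run of at most $L$ small edges reaches at most $D=(\log N)^{O(L)}$ nodes, forward or backward.

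Consider a route between large blocks with at most three large edges. Its first and last edges are large. If there are three, charge it to the middle one, and otherwise to the first. Given the charged edge, there are $O(D^2)$ possible pairs of end blocks. So the edge is usable with probability $O(D^2/g)=o(1)$.

Consider a route between small ports with at most two large edges. Charge it to its first large edge, or to its first edge if there is none. There are $O(D)$ possible sources and $O(D^2d)$ possible destinations. If $\eta_0<1$, the edge is usable with probability $O(D^3d/N_2)=o(1)$. If $\eta_0=1$, all the traffic of the small ports is $o(N)$ anyway.

The large edges have total capacity $N_1$. Thus

$$\theta(4N_1+3N_2)\le N_1+4N/L+o(N).$$

Letting $N$ and then $L$ tend to infinity proves (b).

(c) For the first bound, use a random permutation demand, and charge each route of at most $h$ hops to its first edge. That edge determines the source and leaves $O(d^{h-1})=o(N)$ destinations. So all but $o(N)$ of the flow takes at least $h+1$ hops, and the total capacity is $N$.

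For the second, match the blocks at random. Charge routes of one or two hops to their first edge, and routes of $3$ to $h+1$ hops to their second edge. Each edge allows $O(d^{h-2})$ pairs of end blocks, so it is usable with probability $O(d^{h-1}/N)$. All but $o(N)$ of the flow therefore takes at least $h+2$ hops. ∎

### B. Throughput of a random wiring

Put $Y'=\min(1,Y)$. Since $x\log(1/x)\le1$, we have $E(Y-j)^+\le N^{1-j}/\log N$ for $j=1,2$. Also $Y'\ge\min(2,Y)/2$. Hence, when $H$ is bounded away from zero and $N$ is large,

$$EY'\ge\max\{\eta-1/\log N,\ \eta/3\}.\tag{9}$$

A geometric variable of mean $q$ has generating function $\psi/(q(1-\psi)+\psi)$. Together with the inequality $\min(1,\sum_jY'_j)\ge1-\prod_j(1-Y'_j)$, this gives

$$E\min(1,Z)\ge\frac{q\,EY'}{1+q\,EY'}.\tag{10}$$

**Theorem 2.** *If $c_{\max}=o(1/\log N)$, then w.h.p.*

$$\theta\ge(1-o(1))\frac{\eta}{3+\eta}=(1-o(1))\frac{H}{H+3\log N}.$$

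*If $c_{\max}\le N^{-\alpha}$, with a fixed integer $h\ge2$ and fixed $\alpha>1/h$, then w.h.p. $\theta\ge1/(h+2)-o(1)$.*

*Proof.* By passing to subsequences, assume that $\eta\to\eta_0$.

Suppose first that $\eta_0>0$. Take $A=C$ and $\epsilon_N=c_{\max}$, so that $\beta=0$. Label the edges by rounding $Y'$ down to a multiple of $1/r$. By (9), $\bar y\ge\eta_0-2/r$ for large $N$. Lemmas 4(a), 3 and 8 give

$$s\le1+\frac3{\eta_0-2/r}+o(1).$$

Now let $r\to\infty$.

Suppose next that $\eta_0=0$. Fix a small $\kappa>0$ and contract to $n=\lceil N\eta/\kappa\rceil$ ports. Since $H\ge\log(1/c_{\max})\to\infty$, we have $q\sim\kappa/\eta=O(\log N)$ and $q\,EY'\to\kappa$. Round $Y_A$ down to obtain labels. By (10) and Lemma 6(b), w.h.p. $\bar y\ge\kappa/(1+2\kappa)$ for a large fixed $r$. By Lemma 6(c), $\beta=o(1)$ for $\epsilon_n=c_{\max}+N^{-1/2}$.

Apply Lemmas 4(a) and 3 conditionally on $A$, and then Lemma 7. This gives

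$$s\le\frac q{1-\kappa}\Big(1+\frac{3(1+2\kappa)}\kappa+\frac4\phi\Big)\le\frac{3+O(\kappa)}\eta.$$

Letting $\kappa\to0$ proves the first assertion.

For the second, take $A=C$ and give every edge the same rational label in $(1/h,\alpha]$. Lemmas 4(c), 3 and 8 apply with $L=h+2$. ∎

By Theorem 1(b), $\eta/(3+\eta)$ is exactly the throughput that a fine schedule can be promised from a positive limiting value of $\eta$ alone. For example, every fine schedule with $\eta\to1$ carries all admissible traffic at load $1/4-o(1)$, and still carries its forecast at full load. The schedules of Theorem 1(b) have $\theta=0$ under the identity wiring.

The last theorem allows VCs that occupy a constant share of a port.

**Theorem 3.** *Suppose that $c_{\max}\le1-\gamma$ for a fixed $\gamma>0$.*

*(a) W.h.p. $\theta\ge k_\gamma\eta$, where $k_\gamma>0$ depends only on $\gamma$.*

*(b) Suppose also that, for each fixed $a>0$, the entries below $N^{-a}$ contribute $o(H)$ to $H$. Then w.h.p.*

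$$\theta=(1+o(1))\frac H{\log N},$$

*and this is asymptotically optimal over all wirings. The additional condition holds if each row has $N^{o(1)}$ positive entries.*

*Proof.* We have $H\ge\gamma$. In both parts, contract to $n=\lceil N\eta/\kappa\rceil$ ports with $\kappa$ fixed, so that $q\sim\kappa/\eta=O(\log N)$.

(a) Take $\kappa=1000$. By (9), (10) and Lemma 6(b), w.h.p. $E[1-Y_A\mid A]\le1/200$. For $\epsilon_n=n^{-1/2}$, this gives $\beta\le1/100$. Rounding $Y_A$ down with $r=4$ gives $\bar y\ge1/2$. Lemmas 4(a) and 3 apply with $L=7$ and a residue of at most $n/2$. Lemma 7 yields $s\le2q(7+4/\phi)$.

(b) The hypothesis says that $E[Y;Y>a]=o(\eta)$ for each $a>0$. It follows that $\eta\to0$, and that $\psi=Ee^{-tY}$ satisfies $1-\psi\sim t\eta$ for each $t>0$. Therefore

$$Ee^{-tZ}=\frac\psi{q(1-\psi)+\psi}\longrightarrow\frac1{1+\kappa t},$$

so $Z$ converges in law to an exponential variable of mean $\kappa$.

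Let $\kappa$ be small, and label the edges by rounding $\min(Y_A,\sqrt\kappa)$ down. By Lemma 6(b), w.h.p. $\bar y\ge\kappa(1-\sqrt\kappa)$ for a large fixed $r$. Lemma 4(b) then permits

$$L=2+\frac{1+2\sqrt\kappa}{\kappa(1-\sqrt\kappa)}.$$

For $\epsilon_n=n^{-a}$ with $a<1/2$, Lemma 6(b) also gives $\beta\le2a/\kappa+o(1)$. Choose $a$ and $\delta$ so small that the residue in Lemma 3 is at most $\kappa n$. Lemma 7 now gives $s\eta\le1+O_\gamma(\sqrt\kappa)$. Let $\kappa\to0$ and use Theorem 1(a).

Finally, if each row has $N^{o(1)}$ positive entries, those below $N^{-a}$ contribute at most $N^{-a+o(1)}$ to $H$. ∎

Some restriction on $c_{\max}$ is necessary for a random wiring. If half of the inputs have a VC of capacity one, then with probability bounded away from zero one such VC is wired back to itself, and $\theta=0$.

## V. Conclusion

The feedback wiring of a D-BvN switch can be chosen without affecting its capacity guarantees. For any schedule whose capacities are bounded away from one, a random wiring w.h.p. gives a worst-case throughput within a constant factor of the best wiring, and of order $H/\log N$. For fine schedules, it guarantees $(1-o(1))H/(H+3\log N)$, which is tight at every positive limit of $H/\log N$. Explicit wirings, and sharp bounds on delay and re-sequencing, remain open.

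## Appendix A: Proof of Lemma 1

Give each closed ring the weight $n\prod_tM_t(e_t)$. The rings with $e_t=e$ then have total weight $M_t(e)X_t(e)$, where

$$X_t(e)=n\sum_{\substack{\text{closed rings}\\ e_t=e}}\ \prod_{j\ne t}M_j(e_j).$$

We show that $E(X_t(e)-x_t(e))^2=o(1)$ uniformly. By symmetry, take $t=\ell$, and abbreviate the two quantities to $X$ and $x$.

Let $e=(u,v)$. The event $\pi v=u$ has probability $1/n$, and on it $X=0$ and $x\le1$. Otherwise, condition on $u_1=\pi v$ and $v_{\ell-1}=\pi^{-1}u$, which determine $x$.

*First moment.* A ring needs $\ell-2$ further links, which are present with probability $(1+o(1))n^{-(\ell-2)}$. Without the distinctness requirement, the sum of $\prod_{j<\ell}M_j(e_j)$ is $n^{\ell-3}x$. Sequences with a repeated input or output contribute $O(\epsilon_n+1/n)n^{\ell-3}$. Hence $EX=x+o(1)$.

*Second moment.* Condition further on one such ring being closed. Let $W$ be the output-by-input $0/1$ matrix of its $\ell$ links, and let $Q$ have all entries $1/(n-2\ell)$. Reveal the links of a second ring one at a time. Each link not in $W$ is present with conditional probability at most $1/(n-2\ell)$. So the conditional mean of $X$ is at most

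$$n\,\big[M_1(W+Q)M_2\cdots(W+Q)M_{\ell-1}\big](u_1,v_{\ell-1}).$$

Expanding the product gives three kinds of terms.

- The term with only $Q$ equals $(1+o(1))x$.
- The term with only $W$ is at most $n\ell^{\ell-2}\prod_{j<\ell}\mu_j=o(1)$, by (2).
- In a mixed term, the $j\ge1$ factors $Q$ split the product into two outer sums, each at most $1$, and $j-1$ inner sums, each at most $n$. One of these sums contains $W$. It is at most $\ell\epsilon_n$ if it is outer, and at most $\ell$ if it is inner. The term is therefore $O(\epsilon_n+1/n)$.

It follows that $EX^2\le(x+o(1))EX$, and hence $E(X-x)^2=o(1)$.

Since $Ex_\ell(e)=p_1\cdots p_{\ell-1}+O(1/n)$, the expected total weight is $np_1\cdots p_\ell+o(n)$. Removing all violations of the packing constraints costs at most $\sum_{t,e}M_t(e)(X_t(e)-x_t(e))^+$, whose mean is $o(n)$. Thus $E\Phi\ge np_1\cdots p_\ell-o(n)$.

*Concentration.* Exchange two links. The rings through them have weight at most $2\ell$ in any packing. All other rings remain closed, and their constraints are unchanged. So $\Phi$ changes by at most $2\ell$.

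As in Maurey's argument [19], the martingale that reveals $\pi$ one link at a time then has increments at most $2\ell$. Azuma's inequality gives $\Pr\{\Phi\le E\Phi-t\}\le e^{-t^2/(8\ell^2n)}$. Take $t=\delta n/2$. ∎

## Appendix B: Proof of Lemma 5

Since $P$ is doubly stochastic, a cut has the same capacity in both directions. So consider only sizes $k\le N/2$, and put $p=k/N$. Let $\phi=\gamma\varepsilon/8$, with $\varepsilon\in(0,1)$ chosen below.

Call a pair $(S,T)$ of $k$ inputs and $k$ outputs *tight* if $\sum_{u\in S,v\notin T}c_{uv}<\phi k$. Let $m_k$ be the number of tight pairs. Failure of (7) requires $\pi T=S$ for some tight pair, so its probability is at most $\sum_km_k/\binom Nk$.

Draw $\sigma$ and $\sigma'$ independently from a BvN decomposition of $C$, and let $\chi=\sigma'^{-1}\sigma$. Then $\Pr\{\chi u=u\}=\sum_vc_{uv}^2\le1-\gamma$. Let $X(S)$ count the points of $S$ moved by $\chi$, and let $D(S)=|\chi S\setminus S|$.

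For a tight pair, $X(S)\ge\gamma k/2$ with probability at least $\gamma/2$. Also

$$D(S)\le|\sigma S\setminus T|+|\sigma'S\setminus T|,$$

and the right side exceeds $\varepsilon k$ with probability at most $\gamma/4$. We may therefore fix $\sigma,\sigma'$ so that at least $\gamma m_k/4$ pairs satisfy

$$X(S)\ge\gamma k/2,\qquad D(S)\le\varepsilon k,\qquad|\sigma S\setminus T|\le\varepsilon k.\tag{11}$$

To count the sets $S$, include each input in a random set independently with probability $p$. The expectation of $p^{-X/2}(\sqrt p/2)^D$ factors over the cycles of $\chi$. A fixed point contributes one. A cycle of length $j\ge2$ contributes $\operatorname{tr}M^j$, where

$$M=\begin{pmatrix}1-p&b\\ b&\sqrt p\end{pmatrix},\qquad b=\sqrt{p(1-p)/2}.$$

This symmetric matrix has Frobenius norm one, so $\operatorname{tr}M^j\le1$. The first two conditions of (11) thus hold with probability at most $p^{\gamma k/4}(2/\sqrt p)^{\varepsilon k}$.

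The random set has size $k$ with probability at least $1/(4k)$. Indeed, $k$ is the mode, and the size is below $2k$ with probability at least $1/2$. Given $S$, the number of possible sets $T$ is at most

$$\sum_{j\le\varepsilon k}\binom kj\binom Nj\le\Big(\frac{e^2}{\varepsilon^2p}\Big)^{\varepsilon k}.$$

Consequently,

$$\frac{m_k}{\binom Nk}\le\frac{16k}\gamma\Big[p^{\gamma/4-3\varepsilon/2}\Big(\frac{2e^2}{\varepsilon^2}\Big)^\varepsilon\Big]^k\le\frac{16k}\gamma\,p^{\gamma k/8}$$

for a small $\varepsilon=\varepsilon(\gamma)$, because $p\le1/2$. The sum over $k$ tends to zero by dominated convergence. ∎

## Appendix C: Proof of Lemma 6

(a) Every state of a finite doubly stochastic chain is recurrent. Applied to $P$ and to its transpose, this shows that the rows and columns of $A$ sum to one. The matrix $A$ does not depend on the bijection from $V$ to $U$, which is conditionally uniform.

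Split an excursion at an occurrence of an edge $e$. The possible prefixes are first-hitting paths to $U$ for the reversed walk, so their weights sum to at most one. The same holds for the suffixes and the forward walk. The excursions through $e$, counted with multiplicity, thus have total weight at most $c_e$. Replacing each contracted edge by its excursions, in proportion to their weights, preserves the speedup.

(b), (c) We use the coupling with independent samples from [13, Sec. 2.1]. Let $T=\lceil\log^3N\rceil$. Run at most two walks for $T$ steps, revealing each link when it is first needed. Each newly revealed input can be replaced by an independent uniform one, at a cost of $O(T/N)$ in total variation. An output drawn from the row of a uniform input is itself uniform.

Hence, except with probability $O(T^2/N)$, no input or output is met twice, other than along a common initial segment of two walks with the same start. Given distinct visited inputs, a walk from $U$ fails to return within $T$ steps with probability at most $(1-\frac{n-1}{N-1})^T=o(1/N)$.

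First, start two walks at independent uniform points of $U$. Up to $o(1)$ in total variation, their edges are independent with law $C/N$, and each later input lies in $U$ independently with probability $1/q$. Let $w(\zeta)$ denote the weight of an excursion $\zeta$. The two values of $\log_N(1/w(\zeta))$ can then be coupled with independent copies of $Z$. By Chebyshev's inequality, w.h.p.

$$E\big[f\big(\min(1,\log_N(1/w(\zeta)))\big)\,\big|\,\pi,U\big]=Ef(\min(1,Z))+o(1).\tag{12}$$

Second, run two excursions $\zeta$ and $\zeta'$ from the same uniform point $u\in U$, and let $v$ be the end of $\zeta$. Then

$$E[A(u,v)-w(\zeta)]=\Pr\{\zeta'\ne\zeta\text{ and }\zeta'\text{ ends at }v\}=O(T^2/N).$$

By Markov's inequality, $A(u,v)\le w(\zeta)+\log^7N/N$ except with probability $o(1)$. The same then holds conditionally on $(\pi,U)$, w.h.p.

The pair $(u,v)$ has conditional law $A/n$. Since $n\le N$, the last bound gives $Y_A\ge\min(1,\log_N(1/w(\zeta)))-o(1)$, and (12) proves (b). Since $w(\zeta)\le c_{\max}$, it also proves (c). ∎
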